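# Minimax estimation of the response density in step regression with many unknown jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression with errors independent of the covariate and a regression function that has at most $m$ steps, with unknown jump points and bounded, evenly spread heights. The number $m$ may grow with the sample size $n$. For error densities with Sobolev smoothness $s\ge3$ and an exponential moment, we determine the minimax rate for the response density at a point, up to constants if $m\le n^{1/2}/\log n$, and up to powers of $\log n$ for all larger $m$. The rate is parametric for $n^{1/(2s)}\le m\le n^{1/2}/\log n$. However large $s$ is, it is not parametric if $m/n^{1/2}\to\infty$.

## 1 Introduction

Let $Y=r(X)+\varepsilon$, with a centered error $\varepsilon$ that has density $f$ and is independent of the covariate $X$. The response then has the density $h(y)=Ef(y-r(X))$. One can estimate it by convolving a residual-based estimator of $f$ with an estimator of the distribution of $r(X)$. The idea goes back to Frees (1994); see also Giné and Mason (2007). If $r(X)$ has a sufficiently regular density, such estimators can converge at the rate $n^{-1/2}$. For parametric $r$ see Müller (2012), and for smooth nonparametric $r$ see Escanciano and Jacho-Chávez (2012), Støve and Tjøstheim (2012), and Schick and Wefelmeyer (2012, 2013). Müller, Schick and Wefelmeyer (2015) treat step functions with a fixed number of unknown jumps. Their convolution estimator is no faster than a kernel estimator based on the responses, but with $m$ equally likely heights its asymptotic variance is smaller by the factor $1/m$.

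We ask how far this gain extends. More steps spread out the distribution of $r(X)$, but they also make $r$ harder to estimate. We allow any number $m$ of steps, with no lower bound on their lengths or on the jump sizes, so the jump points need not be estimable. We assume that the heights are bounded and evenly spread, and that $f$ has Sobolev smoothness $s\ge3$ and an exponential moment. In Theorem 2 we show that $n$ times the minimax mean squared error for $h(y)$ has the order

$$
v_{n,m}=1+\frac{n^{1/(2s)}}{m}+\min\Big\{n^{\frac1{2s+1}},\ \Big(\frac{m^2}{n}\Big)^{\frac1{2s}}+\Big(\frac{m^{4s+1}}{n^{4s-4}}\Big)^{\frac1{3s+2}}+\frac{m^s}{n^{s-1}}\Big\}. \tag{1.1}
$$

This holds up to constants for $m\le n^{1/2}/\log n$, and up to powers of $\log n$ otherwise.

The factor $1/m$ therefore persists until the parametric rate is reached at $m=n^{1/(2s)}$. That rate is lost near $m=n^{1/2}$, for every $s$. Covariates remain useful well beyond this point. From $m=n^{(2s-1)/(2s+1)}$ on, the kernel estimator is optimal up to logarithms.

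The intermediate range needs a new estimator. We write the bias of a convolution estimator as a sum of traces. The matrices involved have approximately low rank, because their columns are generated by translates of $f$. We estimate these directions from the residuals, including directions that are weaker than the estimation noise, and correct the bias along them. The resulting Theorem 1 is not restricted to step functions. It needs only a bounded, evenly spread pilot estimator of $r$ with a known bound on its $L_2$ error.

Several ingredients are known. Least squares estimation of step functions is studied by Yao and Au (1989), and for growing $m$ by Gao, Han and Zhang (2020). Our first-order correction is an orthogonalization as in Chernozhukov et al. (2018); the corresponding term occurs in the influence function of Schick and Wefelmeyer (2013). Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) use independent noise for higher-order corrections in partially linear models, under bounds on higher moments of the pilot error. Minimax theory in terms of pilot errors is developed by Balakrishnan, Kennedy and Wasserman (2023). Our use of independent estimates of weak directions resembles the split-sample instruments of Angrist and Krueger (1995). The lower bounds use moment matching as in Lepski, Nemirovski and Spokoiny (1999), and the second moment method for spiked matrices as in Perry, Wein, Bandeira and Moitra (2018).

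## 2 Results

Fix $y\in\mathbb R$, $s\ge3$ and $L\ge1$. We observe $n$ independent copies of $(X,Y)$, and $n$ is always taken sufficiently large. Positive constants $c,C,\kappa$ depend only on $y,s,L$ and may change from line to line. We set $\ell=\log n$ and write $A\lesssim B$ for $A\le\ell^\kappa B$. For a random variable $Z$, let $\phi_Z$ be its characteristic function and $Q_Z(t)=\sup_zP(z\le Z\le z+t)$ its concentration function.

Let $\mathcal P_{n,m}$ consist of the laws of $(X,Y)$ with $X$ and $\varepsilon$ independent and the following two properties.

**(F)** $E\varepsilon=0$, $Ee^{|\varepsilon|}\le L$ and $\int(1+t^2)^s|\phi_\varepsilon(t)|^2\,dt\le L$.

**(S)** $X$ has a continuous distribution on $\mathbb R$, and $r$ is a step function with at most $m$ steps. Moreover, $|r|\le L$ and $Q_{r(X)}(\delta_{n,m})\le L\delta_{n,m}$, where $\delta_{n,m}=\max\{1/m,n^{-1/2}\}$.

By (F), the functions $f$, $f'$ and $f''$ are bounded by a constant. The last condition in (S) is what we mean by evenly spread heights. It holds for $m$ equally likely heights $j/m$ if $L\ge2$. The minimax risk is

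$$
R_{n,m}=\inf_{\hat h}\sup_{\mathcal P_{n,m}}E(\hat h-h(y))^2 .
$$

We begin with a pilot estimator. All proofs are in Section 3.

**Lemma 1.** *There is an estimator $\hat r$ with $|\hat r|\le L$, based on half of the sample, such that uniformly over $\mathcal P_{n,m}$, with probability $1-O(n^{-2})$,*

$$
\int(\hat r-r)^2\,dP_X\le Cm\ell/n,\qquad Q_{\hat r(X)}(t)\le C(t+\delta_{n,m}+m\ell/n),\quad t>0 .
$$

*Here $Q_{\hat r(X)}$ is computed with $\hat r$ held fixed.*

We now condition on the pilot. Up to and including Theorem 1, the covariate may take values in any space, $\hat r$ is a fixed function, and (S) is replaced by the following assumption.

**(P)** The functions $r$ and $\hat r$ are bounded by $L$. Both $Q_{r(X)}(t)$ and $Q_{\hat r(X)}(t)$ are at most $L(t+\delta)$ for all $t>0$. Moreover, $E(r(X)-\hat r(X))^2\le\eta^2$ for a known $\eta\in[n^{-1/4},n^{-1/(2s+1)}]$.

Set

$$
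V=y-\hat r(X),\qquad \Delta=r(X)-\hat r(X),\qquad e=Y-\hat r(X)=\varepsilon+\Delta .
$$

We use a dyadic decomposition as in Frazier and Jawerth (1985). Take a real even Schwartz function $\psi$ whose Fourier transform $\Psi$ is supported in $\{1/2\le|t|\le2\}$ and satisfies $\sum_{j\in\mathbb Z}\Psi(2^jt)^2=1$ for $t\ne0$. Let $K$ be the kernel with Fourier transform $\sum_{j\ge0}\Psi(2^jt)^2$ for $t\neq0$. This transform equals one on $[-1,1]$. Write $K_b(x)=K(x/b)/b$. A *level* is a number $T\in\{1,2,4,\dots\}$. For a given level set $k_T=K_{1/T}-K_{2/T}$ and $\psi_l(x)=T^{1/2}\psi(Tx-l)$. Poisson summation gives

$$
k_T(v-x)=\sum_{l\in\mathbb Z}\psi_l(v)\psi_l(x). \tag{2.1}
$$

Let $1/b$ be the largest level with $b\ge\max\{n^{-1/(2s)},6\eta\}$.

Divide the sample into seven parts of nearly equal size. Let $\mathbb U$ denote the average over ordered triples of distinct observations from the last part. Our convolution estimator is

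$$
\hat h_0=\mathbb U\big[K_b(V_1-e_2)-K_b'(V_1-e_2)(e_1-e_3)\big].
$$

For a function $G(v,x)$ with derivative $G'$ in $x$, put

$$
\hat{\mathcal D}[G]=\mathbb U\big[G(V_1,e_1)-G(V_1,e_2)-G'(V_1,e_2)(e_1-e_3)\big],\qquad \mathcal D[G]=E\hat{\mathcal D}[G].
$$

A function $k$ of one variable is identified with $k(v-x)$. Since $V-e=y-Y$, we have $E\hat h_0=K_b*h(y)-\mathcal D[K_b]$. So $-\mathcal D[K_b]$ is the bias caused by the pilot.

**Lemma 2.** *Assume (F) and (P). Then*

$$
E\big(\hat h_0+\mathcal D[K_b]-h(y)\big)^2\le C(1+\delta/b)b^{2s},\qquad |\mathcal D[K_b]|\le C\eta^2 .
$$

*If $\delta\le b$, then for all levels $T\le1/b$,*

$$
|\mathcal D[k_T]|\le C\min\{\eta T^{1-s},\eta^2T^{5/2-s}\},\qquad \operatorname{Var}\hat{\mathcal D}[K_{1/T}]\le CT/n .
$$

Hence $\hat h_0$ suffices if $\eta^2=O(n^{-1/2})$. For larger $\eta$ we estimate the bias. We aim at the error $\rho n^{-1/2}$, where

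$$
\rho^2=(n\eta^4)^{1/(2s)}+(n^5\eta^{8s+2})^{1/(3s+2)}+n\eta^{2s}\ \ge1 .
$$

Call a level $T$ *active* if

$$
\rho^2<T\le\min\{1/b,\,n\eta^4\}\quad\text{and}\quad \eta^2T^{5/2}\le\rho^{3/2}.
$$

Fix an active level. Let $D_{l'l}=\mathcal D[\psi_l(v)\psi_{l'}(x)]$, and define $\hat D_{l'l}$ likewise. By (2.1), $\mathcal D[k_T]=\sum_lD_{ll}$.

We group the indices in $\Lambda=\{l:|l-Ty|\le(L+1)T\}$ by the local size of the pilot error. Let $\hat\omega_l$ be the average of $|\psi_l(V_1)|(e_1^2-e_2^2)$ over ordered pairs of distinct observations from the first part. Rank the indices in $\Lambda$ by decreasing $\hat\omega_l$. For $N=1,2,4,\dots$ with $N\le|\Lambda|$, the indices with ranks in $[N,2N)$ form a *stratum* $I$. Write $D_I$ and $\hat D_I$ for the corresponding square submatrices. Let $U$ be the matrix with entries

$$
U_{lj}=\frac{E\psi_l(e+j/T)}{1+|j|},\qquad l\in I,\quad j\in\mathbb Z,\quad |j|\le\rho^2 .
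$$

We write $\|\cdot\|$, $\|\cdot\|_o$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

**Lemma 3.** *Assume (F) and (P) with $\delta\le b$, and let $T$ be active. Then $\sum_{l\notin\Lambda}|D_{ll}|\le Cn^{-1/2}$. For each stratum with $N>\rho^2$ we have $D_I=UB+B_0$, where with probability $1-O(\ell^{-3})$,*

$$
\|B\|_*\lesssim\rho^{3/2}N^{-1/2},\qquad \|B_0\|_*\lesssim\rho n^{-1/2}.
$$

This suggests estimating the trace of $D_I$ only along the columns of $U$. If $N\le\rho^2$, let $\Pi$ be the identity. Otherwise let $\hat U_0,\dots,\hat U_4$ be the empirical versions of $U$ from the five remaining parts of the sample. Let $\Pi_0$ be the orthogonal projection onto the column space of $\hat U_0$, and put $W_i=(1-\Pi_0)\hat U_i$. Let $\hat\Gamma$ be the symmetric positive semidefinite matrix closest to $W_3^\top W_4$ in Frobenius norm. Set

$$
\Pi=\Pi_0+W_1(\hat\Gamma+\lambda)^{-1}W_2^\top,\qquad \lambda=N/(n\rho).
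$$

The second term handles the directions that $\hat U_0$ misses.

**Lemma 4.** *Under the assumptions of Lemma 3, each stratum satisfies $|\operatorname{tr}(\Pi\hat D_I)-\operatorname{tr}D_I|\lesssim\rho n^{-1/2}$ with probability $1-O(\ell^{-3})$.*

Let $T_0$ be the largest level not exceeding $\min\{\rho^2,1/b\}$. The corrected estimator is

$$
\hat h=\hat h_0+\hat{\mathcal D}[K_{1/T_0}]+\sum_{T\text{ active}}\ \sum_I\operatorname{tr}(\Pi\hat D_I).
$$

**Theorem 1.** *Assume (F) and (P) with $\delta\le n^{-1/(2s)}$. Then $|\hat h-h(y)|\lesssim\rho n^{-1/2}$ with probability at least $1-C/\ell$.*

We come to lower bounds. Put $m_*=n^{(2s-1)/(2s+1)}$. The second bound in the next lemma comes from steps of length $1/n$ hidden among long steps.

**Lemma 5.** *Let $L$ be sufficiently large, depending on $y$ and $s$. Then $nR_{n,m}\ge c(1+n^{1/(2s)}/m)$ for all $m$, and $nR_{n,m}\ge c(m^2/n)^{1/(2s)}$ for $m\le m_*$.*

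The other two terms arise when fine oscillations of $f$ are aligned with oscillations in the distribution of the heights.

**Lemma 6.** *Let $L$ be sufficiently large and $m\le m_*$. Then*

$$
(m^{4s+1}/n^{4s-4})^{1/(3s+2)}+m^s/n^{s-1}\lesssim nR_{n,m}.
$$

The upper and lower bounds match, which gives our main result.

**Theorem 2.** *Let $s\ge3$, let $L$ be sufficiently large, and define $v_{n,m}$ by (1.1). For all large $n$ and all $m\ge1$,*

$$
\ell^{-\kappa}v_{n,m}\le nR_{n,m}\le\ell^{\kappa}v_{n,m}.
$$

*For $m\le n^{1/2}/\log n$,*

$$
c(1+n^{1/(2s)}/m)\le nR_{n,m}\le C(1+n^{1/(2s)}/m).
$$

*If $m/n^{1/2}\to\infty$, then $nR_{n,m}\to\infty$.*

**Remark 1.** For $m=n^\gamma$ the exponent of $v_{n,m}$ is piecewise linear in $\gamma$. It has six pieces if $s<5$ and five otherwise. For $s=3$ they are as follows.

| $\gamma$ | $[0,\frac16]$ | $[\frac16,\frac12]$ | $[\frac12,\frac{37}{56}]$ | $[\frac{37}{56},\frac7{10}]$ | $[\frac7{10},\frac57]$ | $[\frac57,\infty)$ |
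|---|---|---|---|---|---|---|
| exponent | $\frac16-\gamma$ | $0$ | $\frac{2\gamma-1}6$ | $\frac{13\gamma-8}{11}$ | $3\gamma-2$ | $\frac17$ |

**Remark 2.** The lower bounds are proved for uniform $X$. By a monotone transformation they hold for every known continuous covariate distribution. The estimators do not use this distribution, but they use $m$, $s$ and $L$. We do not determine the exact logarithmic factors. In particular, we do not decide whether the rate is parametric for $m$ between the orders $n^{1/2}/\log n$ and $n^{1/2}$.

## 3 Proofs

**Proof of Lemma 1.** We use two subsamples of size $\lfloor n/4\rfloor$. Let $\mathcal G$ consist of the step functions with at most $m$ steps, jump points among the covariates of the first subsample, and heights in $n^{-1}\mathbb Z\cap[-L,L]$. Then $\log|\mathcal G|\le Cm\ell$. With probability $1-O(n^{-2})$, all intervals into which these covariates divide the line have $P_X$-measure at most $C\ell/n$. Then some $g^*\in\mathcal G$ satisfies $|g^*-r|\le1/n$ outside a set of measure $Cm\ell/n$. Cover $[-L,L]$ by adjacent intervals $J$ of length $t_0=\delta_{n,m}+m\ell/n$. By (S), $P(g^*(X)\in J)\le Ct_0$.

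For $g\in\mathcal G$, let $Z$ be either $\mathbf 1[g(X)\in J]$ or $(Y-g(X))^2-\varepsilon^2$. In the second case $EZ=\int(g-r)^2dP_X$. In both cases $E|Z|^p\le C^pp!\,EZ$ for $p\ge2$. By Bernstein's inequality, with probability $1-O(n^{-2})$ the averages $\bar Z$ over the second subsample satisfy

$$
|\bar Z-EZ|\le EZ/2+Cm\ell/n
$$

for all these $Z$. Let $\hat r$ be the least squares estimator, on the second subsample, among those $g\in\mathcal G$ for which every $J$ has empirical frequency at most $C_1t_0$. Put $\hat r=0$ if there is no such $g$. For large $C_1$, the last display shows that $g^*$ is admitted, and it then gives both assertions. ∎

**Proof of Lemma 2.** Put $\tau_T(x)=T(1+T|x|)^{-2}$. If $F$ has spectrum in $[-2T,2T]$, then $F=F*K_{1/(2T)}$. Hence

$$
F^*(v):=\sup_{|z|\le1/T}\big(|F(v+z)|+|F'(v+z)|/T\big)\le C\,|F|*\tau_T(v).
$$

Let $Z$ be a translate of $V$ or of $y-r(X)$. Then $\sup_xE\tau_T(Z-x)\le C(1+T\delta)$, and the Cauchy–Schwarz inequality gives

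$$
EF^*(Z)^2\le C(1+T\delta)\|F\|_2^2. \tag{3.1}
$$

By (F), the function $f_T=k_T*f$ satisfies $\|f_T\|_2\le CT^{-s}$ and $\|f_T''\|_\infty\le CT^{5/2-s}$. Thus, whenever $1/b$ is a level,

$$
|K_b*h(y)-h(y)|\le\sum_{T>1/b}E|f_T(y-r(X))|\le C(1+\delta/b)^{1/2}b^s. \tag{3.2}
$$

By the Hoeffding decomposition, a kernel $H$ of three observations satisfies

$$
\operatorname{Var}\mathbb U[H]\le\frac Cn\sum_{i=1}^3E\big(E[H\mid X_i,Y_i]^2\big)+\frac C{n^2}EH^2. \tag{3.3}
$$

For the kernel of $\hat h_0$ we have $EH^2\le Cb^{-3}\le Cn$. Its conditional mean given observations 1 and 3 is bounded by $C(1+|e_1|+|e_3|)$, because $f$ and $f'$ are bounded. The square of its conditional mean given observation 2, at $e_2=x$, is at most

$$
C\,E[\tau_{1/b}(V-x)]\;E\big[\tau_{1/b}(V-x)\big(1+(\Delta-E\Delta)^2/b^2\big)\big].
$$

The first expectation is at most $C(1+\delta/b)$, and the integral of the second over $x$ is bounded. Since $e$ has a bounded density, $\operatorname{Var}\hat h_0\le C(1+\delta/b)/n$. With (3.2) and $1/n\le b^{2s}$, this proves the first assertion.

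For $k=K_b$ or $k=k_T$, and $F=k*f$,

$$
\mathcal D[k]=E\big[F(V_1-\Delta_1)-F(V_1-\Delta_2)+F'(V_1-\Delta_2)(\Delta_1-\Delta_3)\big].
$$

In the Taylor expansion about $V_1$, the linear term $F'(V_1)(\Delta_2-\Delta_3)$ has mean zero. Therefore $|\mathcal D[k]|\le C\|F''\|_\infty\eta^2$. For $F=f_T$ we also have

$$
|F(v)-F(v')|\le T|v-v'|\big(F^*(v)+F^*(v')\big),
$$

as one sees by treating $T|v-v'|\le1$ and $T|v-v'|>1$ separately. Note that $V_1-\Delta_1=y-r(X_1)$, and that $\Delta_2$ is independent of $V_1$. If $T\delta\le1$, the Cauchy–Schwarz inequality and (3.1) now give $|\mathcal D[k_T]|\le C\eta T^{1-s}$.

Finally, let $G(v,\cdot)$ have spectrum in $[-2/b,2/b]$, and put $\mathcal N(G)=E\int G(V,x)^2dx$. Then $\mathcal N(G')\le4b^{-2}\mathcal N(G)$. The first two terms in the kernel of $\hat{\mathcal D}[G]$ have second moments at most $C\mathcal N(G)$. The third has second moment at most $C\mathcal N(G')$. Its conditional mean given observation 2 has second moment at most $C\eta^2\mathcal N(G')$. Its conditional mean given observations 1 and 3 has second moment at most $C\|f'\|_2^2\mathcal N(G)$, by partial integration. So (3.3) yields

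$$
\operatorname{Var}\hat{\mathcal D}[G]\le C\mathcal N(G)/n. \tag{3.4}
$$

Take $G=K_{1/T}$ to finish the proof. ∎

In the next two proofs, we pass from a second moment bound to a bound with $\lesssim$ by Markov's inequality, at the cost of an event of probability $O(\ell^{-3})$. This is done a bounded number of times for each stratum.

**Proof of Lemma 3.** Put $\omega_l=E[|\psi_l(V)|(\Delta^2+\eta^2)]$ and

$$
\beta_l(t)=E\Big[\psi_l(V)\Big(e^{it\Delta}-\phi_\Delta(t)-it\phi_\Delta(t)(\Delta-E\Delta)\Big)\Big].
$$

Write $\psi_l(x)=\int\Psi_l(t)e^{itx}dt$. Then $\Psi_l$ is supported in $[-2T,2T]$, and

$$
D_{l'l}=\int\Psi_{l'}(t)\phi_\varepsilon(t)\beta_l(t)\,dt .
$$

We have $\beta_l(0)=\beta_l'(0)=0$. Since $\eta T\le1/6$, we also have $|\beta_l''|\le C\omega_l$ and $|\phi_\Delta|\ge1/2$ on $[-3T,3T]$. Moreover, $|\phi_\Delta'|\le\eta$ and $|\phi_\Delta''|\le\eta^2$.

Take a smooth even $\chi$ that equals one on $[-2,2]$ and is supported in $(-3,3)$. The function $\chi(t)\beta_l(Tt)/\phi_\Delta(Tt)$ and its first two derivatives are bounded by $CT^2\omega_l$. Its Fourier series $\sum_jc_{jl}e^{ijt}$ on $[-\pi,\pi]$ has real coefficients, and Parseval's identity gives

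$$
\sum_j(1+|j|)^4c_{jl}^2\le CT^4\omega_l^2. \tag{3.5}
$$

Inserting this series and using $\phi_e=\phi_\varepsilon\phi_\Delta$, we obtain the factorization

$$
D_{l'l}=\sum_ju_{jl'}c_{jl},\qquad u_{jl}=E\psi_l(e+j/T). \tag{3.6}
$$

By (2.1) and (F),

$$
\sum_lu_{jl}^2=\frac1{2\pi}\int\Psi(t/T)^2|\phi_e(t)|^2\,dt\le CT^{-2s}.
$$

In particular, $|D_{ll}|\le CT^{2-s}\omega_l$. For $l\notin\Lambda$ we have $|TV-l|>T$, so the rapid decay of $\psi$ gives $\sum_{l\notin\Lambda}\omega_l\le C\eta^2T^{-2}$. The first assertion follows, because $T^s\ge\rho^{2s}\ge n^{1/2}\eta^2$.

Next, $E\hat\omega_l=E[|\psi_l(V)|(\Delta^2-E\Delta^2)]$ differs from $\omega_l$ by at most $C\eta^2T^{-1/2}$, and $\operatorname{Var}\hat\omega_l\le CE\psi_l(V)^2/n\le C/n$. Since $|\Lambda|\le CT$ and $T\le n\eta^4$, we get

$$
\sum_{l\in\Lambda}(\hat\omega_l-\omega_l)^2\lesssim\eta^4 .
$$

Also $\sum_l\omega_l\le CT^{1/2}\eta^2$. The positive parts of the $\hat\omega_l$ therefore have sum $\lesssim T^{1/2}\eta^2$, and those of rank at least $N$ are $\lesssim T^{1/2}\eta^2/N$. As $|I|\le N\le CT$, it follows that $\sum_{l\in I}\omega_l^2\lesssim T\eta^4/N$.

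Introduce the vectors $u_j=(u_{jl})_{l\in I}$ and $c_j=(c_{jl})_{l\in I}$. By (3.5),

$$
\beta:=\Big(\sum_j(1+|j|)^4\|c_j\|^2\Big)^{1/2}\lesssim\eta^2T^{5/2}N^{-1/2}.
$$

Let $B$ have the rows $(1+|j|)c_j^\top$, $|j|\le\rho^2$, and let $B_0=\sum_{|j|>\rho^2}u_jc_j^\top$. Then $D_I=UB+B_0$ by (3.6). The Cauchy–Schwarz inequality gives

$$
\|B\|_*\le\sum_j(1+|j|)\|c_j\|\le C\beta\lesssim\rho^{3/2}N^{-1/2}.
$$

In the same way, using $N>\rho^2$ and $T>\rho^2$,

$$
\|B_0\|_*\le CT^{-s}\rho^{-3}\beta\lesssim\eta^2T^{5/2-s}\rho^{-4}\le\eta^2\rho^{1-2s}\le\rho n^{-1/2}.\qquad∎
$$

**Proof of Lemma 4.** Condition on the first part of the sample, so that $I$ is fixed. Parseval's identity gives $\|\sum_lc_l\psi_l\|_2^2\le\sum_lc_l^2$ for all coefficients $c_l$. With (3.1) and (3.4) we obtain, for every fixed matrix $H$,

$$
\operatorname{Var}\operatorname{tr}(H\hat D_I)\le C\|H\|^2/n. \tag{3.7}
$$

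This settles the case $N\le\rho^2$.

Now let $N>\rho^2$, so that $n\lambda\ge N^{1/2}\ge\rho$. Put $\Xi_i=\hat U_i-U$. Since $e$ has a bounded density, the covariance matrix of column $j$ of $\Xi_i$ has operator norm at most $Cn^{-1}(1+|j|)^{-2}$. For fixed matrices $H$ of the appropriate sizes, this implies

$$
E\big(\operatorname{tr}(H^\top\Xi_i)\big)^2\le C\|H\|^2/n,\qquad E\|H^\top\Xi_i\|^2\le C\|H\|^2/n. \tag{3.8}
$$

In particular, $\|\Xi_i\|\lesssim(N/n)^{1/2}$. We apply (3.7) and (3.8) conditionally on the other parts of the sample.

Put $W=(1-\Pi_0)U=-(1-\Pi_0)\Xi_0$, $\Gamma=W^\top W$ and $S=(\hat\Gamma+\lambda)^{-1}$. Then $\|W\|$ and all $\|W_i\|$ are $\lesssim(N/n)^{1/2}$. By (3.8),

$$
\|\hat\Gamma-\Gamma\|\le\|W_3^\top W_4-\Gamma\|\le\|\Xi_3^\top W\|+\|W_3^\top\Xi_4\|\lesssim N^{1/2}/n\le\lambda .
$$

Hence $\|WS^{1/2}\|_o^2=\|S^{1/2}\Gamma S^{1/2}\|_o\lesssim1$. Since $\|S\|_o\le1/\lambda$ and $W-WS\Gamma=WS(\hat\Gamma-\Gamma+\lambda)$, we find

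$$
\|WSW^\top\|_o\lesssim1,\qquad\|WS\|_o\lesssim\lambda^{-1/2},\qquad\|W-WS\Gamma\|_o\lesssim\lambda^{1/2}. \tag{3.9}
$$

Set $\bar\Pi=\Pi_0+WSW^\top$ and $D'=(1-\Pi_0)D_I=WB+(1-\Pi_0)B_0$. The error to be bounded is

$$
\operatorname{tr}\big(\Pi(\hat D_I-D_I)\big)+\operatorname{tr}\big((\Pi-\bar\Pi)D_I\big)-\operatorname{tr}\big((1-\bar\Pi)D_I\big).
$$

The projection $\Pi_0$ has rank at most $3\rho^2$. So $\|\Pi\|\lesssim\rho+N/(n\lambda)=2\rho$, and the first term is $\lesssim\rho n^{-1/2}$ in absolute value by (3.7).

The second term equals

$$
\operatorname{tr}\big((1-\Pi_0)\Xi_1SW_2^\top D'\big)+\operatorname{tr}\big(WS\Xi_2^\top D'\big).
$$

Lemma 3 gives $\|D'\|\lesssim\rho^{3/2}n^{-1/2}$. We have $W_2^\top D'=W^\top D'+\Xi_2^\top D'$. By (3.8) and (3.9), the absolute value of the second term is therefore

$$
\lesssim n^{-1/2}\big(\|SW_2^\top D'\|+\|D'WS\|\big)\lesssim\big((n\lambda)^{-1/2}+(n\lambda)^{-1}\big)\|D'\|\lesssim\rho n^{-1/2}.
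$$

For the third term we use

$$
(1-\bar\Pi)D_I=(W-WS\Gamma)B+(1-WSW^\top)(1-\Pi_0)B_0 .
$$

By (3.9) and Lemma 3, this matrix has nuclear norm $\lesssim\lambda^{1/2}\|B\|_*+\|B_0\|_*\lesssim\rho n^{-1/2}$. ∎

**Proof of Theorem 1.** We have $K_b=K_{1/T_0}+\sum_{T_0<T\le1/b}k_T$, and all levels in the sum exceed $\rho^2$. Since $b^{2s}\le C\rho^2/n$ and $T_0\le\rho^2$, Lemma 2 shows that $\hat h_0+\mathcal D[K_b]-h(y)$ and $(\hat{\mathcal D}-\mathcal D)[K_{1/T_0}]$ have second moments at most $C\rho^2/n$.

Consider a level in the sum that is not active. If $T>n\eta^4$, then $s\ge3$ gives $\eta^2T^{5/2-s}\le n^{-1/2}$. Otherwise $T>(\rho^{3/2}\eta^{-2})^{2/5}$, and

$$
\eta T^{1-s}\le\big(\eta^{4s+1}\rho^{3-3s}\big)^{1/5}\le\rho n^{-1/2},
$$

because $\rho^{3s+2}\ge n^{5/2}\eta^{4s+1}$. In both cases $|\mathcal D[k_T]|\le C\rho n^{-1/2}$ by Lemma 2. Lemmas 3 and 4 cover the active levels. There are $O(\ell)$ levels and $O(\ell^2)$ strata, so a union bound completes the proof. ∎

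For the lower bounds, let $X$ be uniform on $[0,1]$, let $\varphi$ be the standard normal density, and put $\bar s=\lceil s\rceil$. We specify $z=y-r$. Then $Y-y=\varepsilon-z(X)$ and $h(y)=\int_0^1f(z(x))\,dx$.

We use the standard reduction to testing; see Chapter 2 of Tsybakov (2009). Suppose two priors give probability $1-o(1)$ to laws in $\mathcal P_{n,m}$ with $h(y)\le h_*-t$ and $h(y)\ge h_*+t$, respectively. If the total variation distance between the two mixture laws of the sample is bounded away from one, then $R_{n,m}\ge ct^2$.

We also use the following consequence of Bernstein's inequality and a union bound. Suppose cells of length at most $n^{-2/3}$ receive independent bounded heights, and every interval of length $n^{-1/2}$ receives expected mass at most $Cn^{-1/2}$. Then with probability $1-o(1)$ all such intervals receive mass at most $4Cn^{-1/2}$. This will give the spread condition in (S).

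**Proof of Lemma 5.** Let $z$ take the values $j/m'$, $j=1,\dots,m'$, on intervals of equal length, where $m'=\min\{m,\lceil n^{1/2}\rceil\}$. Let $f=\varphi$. Replacing $z$ by $z+n^{-1/2}$ changes $h(y)$ by at least $cn^{-1/2}$, and the Kullback–Leibler divergence between the sample laws is $1/2$. Hence $nR_{n,m}\ge c$.

Take a smooth even function $\zeta$ with integral zero that is supported in $[-1/2,1/2]$ and equals one on $[-1/4,1/4]$. If $m\le T:=n^{1/(2s)}$, keep $z$ and compare $\varphi$ with

$$
\varphi(x)+m^{-1/2}T^{1/2-s}\sum_{j=1}^m\zeta(T(x-j/m)).
$$

The perturbation has $L_2$ norm of order $T^{-s}$, and its derivative of order $\bar s$ has norm of order $T^{\bar s-s}$. So (F) holds by interpolation, and the $\chi^2$ divergence per observation is at most $C/n$. The value $h(y)$ changes by $(T/(mn))^{1/2}$. This proves the first assertion.

For the second, put $p=m/(8n)$ and $T=(Apn^{1/2})^{1/s}$ with a large constant $A$. By the first assertion we may assume that $m\ge4n^{1/2}$ and that $T$ exceeds any given constant. Under both priors the error density is

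$$
f(x)=\varphi(x)+T^{1/2-s}\zeta(Tx)\ge\varphi(x)/2 .
$$

Divide $[0,1]$ into $n$ equal cells, and group them into blocks of $\lceil n^{1/2}\rceil$ consecutive cells, the last block possibly shorter. Give each cell the left endpoint $z_0$ of its block as height. Independently for each cell, with probability $p$, replace this height by $(i+u)/T$. Here $u$ is uniform on $[0,1/4]$, and $i$ is an independent binomial$(\bar s,1/2)$ variable, conditioned to be odd under prior 0 and even under prior 1. Denote the laws of the new height by $\nu_0$ and $\nu_1$.

With probability $1-o(1)$ there are at most $m$ steps. The densities of $\nu_0$ and $\nu_1$ are at most $4T$, and $pT\to0$ because $m\le m_*$. So (S) holds with probability $1-o(1)$.

Integration against $\nu_1-\nu_0$ is, up to a constant factor, an average of differences of order $\bar s$ with increment $1/T$. The prior means of $h(y)$ therefore differ by

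$$
p\big(2^{1-\bar s}T^{1/2-s}+O(T^{-\bar s})\big)\ge cA^{-1}(T/n)^{1/2}.
$$

The prior variances are $O(p/n)=o(1/n)$.

Given the covariates, the cells are independent. In a cell with $k\ge1$ observations, the variables $Y-y$ have the joint density $(1-p)F_{z_0}+p\int F_z\,\nu_\theta(dz)$ under prior $\theta$, where $F_z=\prod_{i\le k}f(x_i+z)$. Let $\Phi_z$ be the same product with $\varphi$ in place of $f$. In the space $L_2(1/\Phi_{z_0})$, uniformly for $z,z_0\in[0,1]$, telescoping gives $\|F_z-\Phi_z\|\le C^kT^{-s}$, and Leibniz' rule gives $\|\partial_z^{\bar s}\Phi_z\|\le C^k$. Since $(1-p)F_{z_0}\ge2^{-k-1}\Phi_{z_0}$, the squared Hellinger distance for this cell is at most

$$
2^{k+1}p^2\Big\|\int F_z\,(\nu_1-\nu_0)(dz)\Big\|^2\le C^kp^2T^{-2s}.
$$

Here $C$ does not depend on $A$. As $k$ is binomial$(n,1/n)$, we have $EC^k\le e^C$. The squared Hellinger distance between the mixtures is thus at most $e^Cnp^2T^{-2s}=e^C/A^2$. This is small for large $A$, and hence $nR_{n,m}\ge cT$. ∎

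**Proof of Lemma 6.** In a first step we choose the parameters. Put $\eta^2=m/(4n)$ and $T_*=(n^3/\eta^2)^{1/(6s+4)}$. The two terms of the lemma have the orders $n\eta^2T_*^{2-2s}$ and $n\eta^{2s}$. By Lemma 5 we may assume that the larger of these exceeds $\ell^{4s+11}$. This implies $m\ge4n^{1/2}$.

If $T_*\ge1/\eta$, take $T=N=\lceil1/\eta\rceil$. Otherwise take $T=T_*$ and $N=\lfloor\eta^2T^3\rfloor$. Put $\alpha=N/T$. In both cases $T^{2s+1}\ge n$ and $\alpha\le\min\{1,\eta^2T^2\}$. In the second case $\eta^2T^3\ge n\eta^2T^{2-2s}\ge2$, so $\alpha\ge\eta^2T^2/2$. Thus $n\alpha T^{-2s}$ has the order of the larger term, and

$$
n\alpha T^{-2s}\ge\ell^{4s+10},\qquad\text{and either}\quad\alpha=1\quad\text{or}\quad(nT^{-2s})^3\le2NT. \tag{3.10}
$$

Put $M=\lceil n\alpha/T^2\rceil$ and $a=\alpha^{-1/2}T^{-s}\ell^{-2s-1}$. From the above we get $N\ge\ell^{4s+10}$, $M\ge T^{2s-2}$, $a\le T^{1/2-s}$ and $\alpha/M\le T^2/n\le n^{-2/3}$.

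In a second step we define the priors. Let $q=\lceil\ell\rceil$. Now let $\zeta$ vanish outside $[0,1]$ and equal $(x(1-x))^{\bar s}$ times a polynomial of degree at most $q$ on $[0,1]$. Choose the polynomial so that $\int x^i\zeta(x)\,dx=0$ for $0\le i<q$ and $\|\zeta\|_\infty=1$. Markov's inequality for polynomials gives $\|\zeta^{(i)}\|_\infty\le(Cq^2)^i$ for $i\le\bar s$, and hence $\|\zeta\|_2^2\ge cq^{-2}$. For independent uniform signs $\sigma_1,\dots,\sigma_N$ put

$$
\zeta_l(x)=\zeta(Tx-l+1),\qquad w=\sum_{l=1}^N\sigma_l\zeta_l,\qquad f=\varphi+aw .
$$

The function $w$ is supported in $[0,\alpha]$. By interpolation, its Sobolev norm of order $s$ is at most $C\alpha^{1/2}(Tq^2)^s$. So (F) holds.

On $(\alpha,1]$ let $z(x)$ be $x$ rounded up to a multiple of $1/\lceil n^{1/2}\rceil$. Divide $[0,\alpha]$ into $M$ equal cells, and let $z=x_j+\xi_j$ on cell $j$, where $x_j=j\alpha/M$. Let $\pi$ be the density of a sum of $q+1$ independent uniform variables on $[-1/T,1/T]$. Under prior $\theta\in\{0,1\}$, given $\sigma$, the $\xi_j$ are independent with densities $\pi(1+\theta g_j)$, where

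$$
g_j(\xi)=\tfrac14\Big(w(x_j+\xi)-\int w(x_j+t)\pi(t)\,dt\Big),\qquad|g_j|\le\tfrac12 .
$$

There are at most $M+n^{1/2}+1\le m$ steps. The $x_j$ are equally spaced and the densities of the $\xi_j$ are at most $2\pi$. So (S) holds with probability $1-o(1)$.

In a third step we show that terms linear in $w$ are *negligible*, meaning $O(n^{-p})$ for every $p$, uniformly in $j$ and $\sigma$. The data from a cell with $k\le2T^2$ observations are equivalent to $\mathbf e=(e_1,\dots,e_k)$ with $e_i=\varepsilon_i-\xi$. Let $E_*$ refer to the law under which $\xi$ has density $\pi$ and the errors are standard normal. The joint density is then $p_k(\xi,\mathbf e)=\pi(\xi)\prod_i\varphi(e_i+\xi)$.

For $i\le q$ we have $\|\pi^{(i)}\|_1\le T^i$, and both $\|\varphi^{(i)}\|_1$ and $\|\varphi^{(i)}\|_\infty$ are at most $q^{i/2}$. After a rotation of $\mathbf e$, only one coordinate is shifted, by $k^{1/2}\xi$. Hence

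$$
\iint|\partial_\xi^qp_k|\,d\xi\,d\mathbf e\le\big(T+(kq)^{1/2}\big)^q\le(3Tq^{1/2})^q .
$$

The function $w$ has a $q$-fold antiderivative that is supported in $[0,1]$ and bounded by $T^{-q}/q!$. The number $(3q^{1/2})^q/q!$ is negligible. Integrating by parts $q$ times in $\xi$, we see that

$$
E_*\big|E_*[w(x_j+\xi)\mid\mathbf e]\big|,\qquad E_*\big|E_*[(w/\varphi)(\varepsilon_1)\mid\mathbf e]\big|,\qquad\int(w\varphi)(x_j+\xi)\pi(\xi)\,d\xi \tag{3.11}
$$

are negligible. For the second quantity, note that it equals $\int|\int w(e_1+\xi)p_{k-1}(\xi,e_2,\dots,e_k)\,d\xi|\,d\mathbf e$.

In a fourth step we separate the values of $h(y)$. Up to a fixed additive constant, $h(y)=(\alpha/M)\sum_jf(x_j+\xi_j)$. Since $|\xi_j|\le(q+1)/T$, its conditional variance given $\sigma$ is at most $C\alpha^2(q/T+a)^2/M\le Cq^2/n$. By (3.11), its conditional mean is

$$
h_0+\frac{\theta a}4\int\frac\alpha M\sum_jw(x_j+\xi)^2\,\pi(\xi)\,d\xi
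$$

up to a negligible term, where $h_0$ depends on neither $\theta$ nor $\sigma$. The Riemann sum in the integrand is at least

$$
(N-q-1)\|\zeta\|_2^2/T-C\alpha Nq^2/M\ge c\alpha q^{-2}.
$$

The conditional means under the two priors are thus separated by $c\alpha^{1/2}T^{-s}\ell^{-2s-3}$. By (3.10) this is at least $c\ell^2n^{-1/2}$, which dominates the standard deviations. It remains to show that the total variation distance between the mixtures tends to zero.

In the last step we bound this distance. Observations with $X>\alpha$ reveal their errors; call these the *side data*. Condition on all covariates, and on which of the intervals $[(l-1)/T,l/T)$, if any, contains each revealed error. Since $\int\zeta=0$, the law of this information depends on neither $\sigma$ nor $\theta$. With probability $1-o(1)$, every cell contains $k_j\le2T^2$ observations, and the numbers $n_l$ of revealed errors in the intervals satisfy $\sum_ln_l\le n\alpha$. We work on this event.

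Let $P_*$ be the law under which the side data have their mixture distribution and the cells independently follow the law of the third step. The mixture under prior $\theta$ has density $Z_\theta=E[\prod_jL_{j,\sigma}\mid\text{side data}]$ with respect to $P_*$. Here the expectation is over $\sigma$, and

$$
L_{j,\sigma}=E_*\Big[(1+\theta g_j(\xi))\prod_{i\le k_j}\big(1+a(w/\varphi)(\varepsilon_i)\big)\,\Big|\,\mathbf e\Big].
$$

Write the product as $1+S_1+S_2$, with $S_1=a\sum_i(w/\varphi)(\varepsilon_i)$. Then $E_*S_1^2\le\nu$ and $E_*S_2^2\le\nu^2$, where $\nu=CT^{2-2s}$. By (3.11) and boundedness, $E_*[g_j\mid\mathbf e]$ and $E_*[S_1\mid\mathbf e]$ have negligible $L_2$ norms. With $H_{j,\sigma}=E_*[g_jS_1\mid\mathbf e]$ we get

$$
E_*L_{j,\sigma}L_{j,\sigma'}=1+E_*(L_{j,\sigma}-1)(L_{j,\sigma'}-1)\le\exp\big(\theta E_*H_{j,\sigma}H_{j,\sigma'}+C\nu^{3/2}\big). \tag{3.12}
$$

Note that $M\nu^{3/2}\le CnT^{1-3s}\le CT^{2-s}\to0$.

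The vector $(H_{j,\sigma})_j$, in the direct sum of the $L_2$ spaces of the cells, has the form $\mathcal A(\sigma\sigma^\top)$. The linear map $\mathcal A$ is obtained by replacing $\sigma_l\sigma_{l'}$ in $g_jS_1$ by the entry $B_{ll'}$ of a general matrix $B$. Conditioning and centering decrease $L_2$ norms, the terms for different $i$ are uncorrelated, and the $\zeta_l$ have disjoint supports. Also $\sum_j\zeta_l(x_j+\xi)^2\le2M/N$ for every $\xi$. Hence

$$
\|\mathcal AB\|^2\le\frac{Ca^2}T\sum_jk_j\sum_{l,l'}B_{ll'}^2E_*\zeta_l(x_j+\xi)^2\le\gamma\|B\|^2,\qquad\gamma=\frac{Cn\alpha a^2}{NT}.
$$

For independent and identically distributed bounded random matrices $B,B'$ and every integer $p\ge0$,

$$
E\langle\mathcal AB,\mathcal AB'\rangle^p=\|\mathcal A^{\otimes p}EB^{\otimes p}\|^2\le\gamma^p\|EB^{\otimes p}\|^2=\gamma^pE\langle B,B'\rangle^p .
$$

Let $\sigma,\sigma'$ be independent draws from the posterior given the side data. We apply the last inequality conditionally, sum the exponential series, and use (3.12). This gives

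$$
E_{P_*}Z_\theta^2\le(1+o(1))\,E\exp\big(\gamma\langle\sigma,\sigma'\rangle^2\big). \tag{3.13}
$$

Under our conditioning, the products $\sigma_l\sigma_l'$ are independent. Let $p_\pm$ be the joint density of the revealed errors in interval $l$ when $\sigma_l=\pm1$. Then

$$
0\le E\sigma_l\sigma_l'=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2\le Cn_la^2 .
$$

So the mean $\mu$ of $\langle\sigma,\sigma'\rangle$ is at most $Cn\alpha a^2$, and it is zero if $\alpha=1$. By Hoeffding's lemma, $\langle\sigma,\sigma'\rangle-\mu$ is sub-Gaussian with variance parameter $N$. The expectation on the right of (3.13) is therefore at most $e^{2\gamma\mu^2}(1-4\gamma N)^{-1/2}$.

Now $n\alpha a^2=o(nT^{-2s})$. Thus $\gamma N\to0$ because $n\le T^{2s+1}$, and $\gamma\mu^2\to0$ by (3.10). Both mixtures therefore approach $P_*$ in total variation. We conclude that $R_{n,m}\ge c\alpha T^{-2s}\ell^{-4s-6}$, which proves the lemma. ∎

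**Proof of Theorem 2.** For $m\le m_*$ the lower bounds follow from Lemmas 5 and 6. The classes $\mathcal P_{n,m}$ increase with $m$ for $m\ge n^{1/2}$, and $m_*^s/n^{s-1}=n^{1/(2s+1)}$. This gives the lower bound for $m>m_*$. Together with Lemma 5 it also gives the last assertion.

For the upper bounds we truncate all estimators to an interval $[0,C]$ that contains $h(y)$. Events of probability $O(1/n)$ can then be ignored. We compute the pilot of Lemma 1 from one half of the sample and apply the results under (P) to the other half, with a larger $L$. Halving the sample changes only constants.

If $m\le n^{1/2}/\ell$, then (P) holds with $\eta^2=Cn^{-1/2}$ and $\delta=2/m$, and $b$ has the order $n^{-1/(2s)}$. By Lemma 2, the risk of $\hat h_0$ is at most $C(1+n^{1/(2s)}/m)/n$.

Now let $m\ge n^{1/3}$, and put $\eta^2=C\max\{n^{-1/2},m\ell/n\}$. Suppose first that $\eta>n^{-1/(2s+1)}$. Then $n^{1/(2s+1)}\lesssim v_{n,m}$. The bound (3.2) does not involve the pilot. It shows that the kernel estimator based on the responses, with dyadic bandwidth of order $n^{-1/(2s+1)}$, has risk at most $Cn^{-2s/(2s+1)}$.

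Suppose next that $\eta\le n^{-1/(2s+1)}$. Then (P) holds with $\delta\le n^{-1/(2s)}$. Each of the three terms of $\rho^2$ is at most $n^{1/(2s+1)}$, and substituting the value of $\eta$ gives $\rho^2\lesssim v_{n,m}$. So Theorem 1 applies.

In both cases we have an estimator whose squared error is $\lesssim v_{n,m}/n$ with probability at least $3/4$. Compute this estimator on $\lceil8\ell\rceil$ disjoint subsamples of a common size $n'$ of order $n/\ell$, and take a median. Every law in $\mathcal P_{n,m}$ belongs to $\mathcal P_{n',m}$ with $2L$ in place of $L$, and $v_{n',m}/n'\lesssim v_{n,m}/n$. By Hoeffding's inequality, the median violates the error bound with probability at most $1/n$. Hence $nR_{n,m}\lesssim v_{n,m}$. ∎
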